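# Population estimation with a sample size that is optimal for every population

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate a population size $k$ from uniform samples, to relative accuracy $\alpha\le 1/2$ and with a small error probability $\delta=e^{-L}$. We give one stopping rule whose expected sample size is, for every $k$, within a factor $1+O(\ln L/L)$ of that of every procedure with the same guarantee, even one tuned to that $k$. As $\alpha,\delta\to0$, we determine the optimal sample size asymptotically, uniformly in $k$. In this limit, stopping after a fixed number of repetitions is suboptimal when $k=O(L/\alpha^2)$, and loses an unbounded factor when $k=o(L/\alpha^2)$.

## I. SUMMARY

Estimating the size of a population from repetitions in a sample is the basis of capture–recapture methods. We ask how few samples suffice, for each population size separately.

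Samples are drawn independently and uniformly from $k$ symbols. Among the first $n$, let $M_n$ be the number of distinct symbols and $R_n=n-M_n$ the number of repetitions. A *procedure* observes the pattern of the samples, namely which of them are equal, and may use private randomness. It stops at an almost surely finite time $\sigma$ and outputs $\hat k$. It is *valid* if

$$\Pr\nolimits_k(|\hat k-k|>\alpha k)\le\delta\qquad\text{for every }k\ge1 .$$

Let $\mathrm{OPT}_k$ be the infimum of $E_k\sigma$ over valid procedures. The procedure in this infimum may be designed for the given $k$, as long as it remains valid for all other sizes. Throughout, $0\le\alpha\le1/2$ and

$$L=\ln\frac1\delta,\qquad \rho=\frac{1+\alpha}{1-\alpha},\qquad w_j=\lfloor(\rho-1)j\rfloor+1 .$$

### A. The repetition approach

Orlitsky, Santhanam and Viswanathan [1] stop at the time $N_r$ of the $r$th repetition, with $r$ of order $L/\alpha^2$, and describe this rule as nearly optimal. Such rules go back to Goodman [2]. Darroch [3] found the asymptotic variance of the likelihood estimate, Darling and Robbins [4] gave rules for finding $k$ exactly, and Samuel [5] compared the asymptotics of several rules. Birthday estimators have been revisited in [6], [7]. These works analyze particular procedures, whereas we compare with all procedures at every $k$.

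Lower bounds for individual instances are classical in sequential testing [8], and extend to problems with several correct answers [9], [10]. They fix the instance and let $\delta\to0$. Here that limit describes only the stage at which the whole population has been seen. For the mean of a bounded variable, a rule optimal at every instance up to a constant factor is given in [11].

### B. Our approach

We stop when the likelihood has concentrated on a set of sizes that one estimate can cover. For $\delta$ below an absolute constant, our stopping time $T$ is valid and

$$E_kT\le\Big(1+C\,\frac{\ln L}{L}\Big)\mathrm{OPT}_k\qquad\text{for all }k\ge1,\ 0\le\alpha\le\tfrac12,$$

with $C$ absolute (Theorem 8). Let $\psi(t)=e^t-1-t$ for $t\ge0$. As $\alpha,\delta\to0$, uniformly in $k$, we show (Theorem 9) that

$$\mathrm{OPT}_k\sim n^*:=k\,\psi^{-1}\!\Big(\frac{8kL}{w_k^2}\Big)+\frac{L}{\ln(1+w_k/k)} .\tag{1}$$

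The following consequences hold in the same limit.

- For $k\gg L/\alpha^2$, the optimum is asymptotic to $2\sqrt{kL}/\alpha$. This is the length of the repetition rule with $r=2L/\alpha^2$.
- At $k\sim2L/\alpha^2$, every valid repetition rule takes more than $1.6$ times the optimum (Corollary 10).
- At $k\sim1/\alpha$, such a rule takes $\Omega(L/\alpha^2)$ samples, while the optimum is $\Theta((L+\ln\frac1\alpha)/\alpha)$.
- For $\alpha=0$, the optimum is asymptotic to $k\ln k+L/\ln(1+1/k)$.

We use two standard tools: Robbins' mixtures of likelihood ratios [12], and change of measure as in [8], [9]. The main work is to show, uniformly in $k$ and $\alpha$, that a fraction $O(\ln L/L)$ of extra samples closes the gap between the two. We have not optimized constants, and we do not know whether the factor $\ln L$ is necessary.

## II. PRELIMINARIES: LIKELIHOODS FROM A FIXED SIZE SAMPLE

Constants denoted by $C$ or $\kappa$, with or without subscripts, are positive and absolute. We assume that $L$ exceeds a sufficiently large absolute constant. Put

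$$c=L+4\ln L,\qquad c'=L-3\ln L,\qquad s_j=\lfloor w_j/L^2\rfloor .$$

Fix the true size $k$, and write $w=w_k\le3k$ and $s=s_k$. Probabilities are under $k$ unless marked otherwise. At time $n$ we write $m=M_n$ and $U=k-m$.

### A. Windows

The *flanks* of an integer interval $[a,b]$ are $a-1$ and $b+1$. The interval is a *window* if $1\le a\le b\le\rho a$. The estimate $(1+\alpha)a$ is accurate for every size in a window. Conversely, the sizes for which a given estimate is accurate form a window, if there are any.

Call $j$ *near* if $k/8\le j\le8k$. If a window $[a,b]$ contains $k$, then $b-a\le w-1$. Moreover, every positive integer in $[a-1-s,\,b+1+s]$ is near and within $2w$ of $k$. For the lower end, note that $a\ge k/3$ and $s\le3k/L^2$, and that the claim is trivial for $k\le8$.

Let $h=\lfloor w/8\rfloor\ge s$. The *central window* is $[k-h,k+h]$. It is a window because $h\ge1$ implies $(1+\rho)h\le w/2\le(\rho-1)k$.

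### B. Likelihood ratios

Under size $j$, a pattern of length $n$ with $m$ symbols has probability

$$\ell_j=j(j-1)\cdots(j-m+1)\,j^{-n}.$$

We set $\ell_j=0$ for all integers $j<m$. Let $X_j=X_j(n)=\ln(\ell_k/\ell_j)$, which may be $+\infty$. For real $x\ge m$ and $\Delta=\ln(x/k)$,

$$X_x=n\Delta+\sum_{i<m}\ln\frac{k-i}{x-i},\qquad \frac{d^2X_x}{d\Delta^2}=\sum_{i<m}\frac{ix}{(x-i)^2}.\tag{2}$$

Sums over $i<m$ start at $0$. Thus $-\ln\ell_x$ is convex in $\ln x$. Since $X_k=0$, we obtain the following property.

**(M)** If $X_j>0$, then $X_{j'}\ge X_j$ for all $j'$ beyond $j$ on the same side of $k$.

At $\Delta=0$, the first two derivatives of $X$ are $Z=n-\nu(m)$ and $V=V(m)$, where

$$\nu(m)=\sum_{i<m}\frac{k}{k-i},\qquad V(m)=\sum_{i<m}\frac{ik}{(k-i)^2}\le\frac{2m^2}{U+1}.\tag{3}$$

The inequality follows from $l^{-2}\le2/(l(l+1))$. The time $D_m$ at which the $m$th distinct symbol appears is a sum of independent geometric variables, with mean $\nu(m)$ and variance $V(m)$.

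For $\lambda\ge1$, call the sample *typical* if $m=k$ or $|Z|\le\lambda(\sqrt V+1)$.

**Lemma 1.** For every $n\ge1$, the sample is typical with probability at least $1-34/\lambda^2$.

**Proof.** Take the least $m<k$ with $\nu(m)-n>\lambda(\sqrt{V(m)}+1)$, if there is one. An atypical sample with $Z<0$ has $D_m\le n$. By Chebyshev's inequality, this has probability at most $\lambda^{-2}$.

Next take the largest $m<k$ with $n-\nu(m)>\lambda(\sqrt{V(m)}+1)$, if there is one. An atypical sample with $Z>0$ has $D_{m+1}>n$. Put $q=k/(k-m)$. If $m\le k/2$ then $q^2\le4$. Otherwise the last term of $V(m)$ shows that $q^2\le16V(m)$. Hence

$$E(D_{m+1}-\nu(m))^2\le V(m)+2q^2\le33(V(m)+1),$$

and Markov's inequality gives the bound $33/\lambda^2$. ∎

The rate at which a size at distance $d$ from $k$ is ruled out is governed by

$$H(m,d)=\frac{md^2}{k^2(k-m+d)} .$$

This increases in $m$ and $d$, and $H(m,td)\le t^2H(m,d)$ for $t\ge1$.

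**Lemma 2.** Let $j\ne k$ be near and $d=|j-k|$. For all $n,n'\ge0$,

$$E\big[e^{-X_j(n+n')/2}\mid\text{first $n$ samples}\big]\le e^{-X_j(n)/2-\kappa n'H(M_n,d)}.\tag{4}$$

Consequently, for $n\ge1$ and $\eta>0$,

$$\Pr\big(H(M_n,w)\ge\eta,\ X_j(n+n')<c\text{ at a flank $j$ of the central window}\big)\le2e^{c/2-\kappa n'\eta/64}.\tag{5}$$

**Proof.** If $m>j$, then $e^{-X_j/2}$ is zero and stays zero. Otherwise let $p=m/k$ and $q=m/j$. One more sample multiplies $e^{-X_j/2}$ by a factor with mean $\sqrt{pq}+\sqrt{(1-p)(1-q)}$. For $m\ge1$, one minus this mean equals

$$\tfrac12(\sqrt p-\sqrt q)^2+\tfrac12(\sqrt{1-p}-\sqrt{1-q})^2\ge\frac{(p-q)^2}{2(p+q)(2-p-q)} .$$

We have $|p-q|\ge md/(8k^2)$, $p+q\le9m/k$ and $2-p-q\le9(U+d)/k$. So the right side is at least $\kappa H(m,d)$. For $m=0$ the factor is $1$ and $H=0$. Iterating gives (4).

In particular $Ee^{-X_j(n)/2}\le1$. Each central flank is either $0$, or near and at distance more than $w/8$ from $k$. Now (5) follows from (4) and Markov's inequality. ∎

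The next lemma is a converse: on a typical sample, a large likelihood ratio certifies a large rate.

**Lemma 3.** Let the sample be typical, let $j\ne k$ be near, and put $d=|j-k|$ and $G=nH(m,d)$.

1. If $j\ge m$, then $X_j\le C_1(G+\lambda^2)$.
2. If $G<d/768$, then $j\ge m$, and every $j'$ between $k$ and $j$ satisfies $|X_j-X_{j'}|\le C(G+\lambda^2)|j-j'|/d$.

**Proof.** Let $\Delta=\ln(j/k)$. Then $d/(8k)\le|\Delta|\le\min(8d/k,\ln8)$.

*Case A: $m\le k/16$ or $d\le U/2$.* Here $m<k$, $j\ge m$ and $U+d\le9U$. By (3), $V\Delta^2\le CmH(m,d)\le CG$.

For $x$ between $k$ and $j$ and $i<m$, we have $x-i\ge(k-i)/16$. So the second derivative in (2) is at most $CV$ on this segment. The first derivative on the segment, multiplied by $|\Delta|$, is therefore at most

$$|Z\Delta|+CV\Delta^2\le C(\lambda\sqrt G+\lambda+G)\le C(G+\lambda^2)$$

in absolute value. Both conclusions follow, since $|\ln(j/j')|\le64|\Delta||j-j'|/d$.

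*Case B: $m>k/16$ and $d>U/2$.* Now $G\ge nd/(48k)\ge d/768$, so only part 1 needs proof. If $j>k$, then $X_j\le n\Delta\le48G$.

If $m\le j<k$, then $U\ge d$. Using $k\Delta\le-d$,

$$X_j-Z\Delta\le\sum_{l=U+1}^k\Big(\ln\frac l{l-d}-\frac dl\Big)\le\int_d^\infty\Big(\ln\frac x{x-d}-\frac dx\Big)dx=d .$$

By (3), $V\Delta^2\le128d$. Typicality then gives $X_j\le C(\lambda^2+d)\le C(\lambda^2+G)$. ∎

From now on take $\lambda^2=\kappa_1L$, where $\kappa_1=1/(4C_1)$. A sample is then atypical with probability at most $C/L$. On a typical sample, every near $j$ satisfies

$$L/2\le X_j<\infty\quad\Longrightarrow\quad nH(m,|j-k|)\ge\kappa_1L.\tag{6}$$

## III. THE LIKELIHOOD APPROACH

Let $T$ be the first $n\ge1$ for which there are an integer $u\ge M_n$ and a window $[a,b]\supseteq[u-s_u,u+s_u]$ with

$$\max(\ell_{a-1},\ell_{b+1})\le e^{-c}\ell_u .$$

At time $T$, output $(1+\alpha)a$, breaking ties in any fixed way.

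The test is finite. It cannot succeed before the first repetition. After that, $\ell_x$ decreases for $x\ge n^2$, so only windows with $a\le n^2$ need be tried.

**Example 1.** For $\alpha=0$ the windows are single integers. We stop when some size is at least $e^c$ times as likely as each of its two neighbors, and output that size.

**Lemma 4.** The procedure is valid.

**Proof.** Taking $u=k$ and the central window, (5) with $n=1$ and $\eta=H(1,w)$ shows that $T$ has finite mean.

For positive integers $i\ne k$, put

$$\pi_i=\frac{w}{2(w+|i-k|)^2},\qquad W_n=\sum_{i\ne k}\pi_i\frac{\ell_i}{\ell_k}.$$

Since $\sum_i\pi_i\le1$, the process $W_n$ is a nonnegative supermartingale with $W_0\le1$. By Ville's maximal inequality, it ever reaches $1/\delta$ with probability at most $\delta$. It suffices to show that $W_T\ge1/\delta$ whenever $k\notin[a,b]$.

Let $g$ be the flank of $[a,b]$ on the side of $k$. It lies between $u$ and $k$, so $g\ge m\ge1$. Therefore

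$$\tfrac16\le g/u\le4,\qquad w_u/L^2<|g-u|\le w_u .$$

Put $A=\ln(k/u)/\ln(g/u)\ge1$. By convexity, $\ln(\ell_u/\ell_k)\ge cA$.

Consider the integers $i$ between $u$ and $g$, including $u$, with $|i-u|\le|g-u|/(24c)$. There are at least $w_u/(24cL^2)$ of them. Each satisfies

$$|\ln(i/u)|\le\frac{|\ln(g/u)|}c=\frac{|\ln(k/u)|}{cA}.$$

Convexity again gives

$$\ln\frac{\ell_i}{\ell_k}\ge\Big(1-\frac1{cA}\Big)\ln\frac{\ell_u}{\ell_k}\ge cA-1 .$$

It remains to bound the weights. Since $6^{-A}\le k/u\le6^A$, we have $6^{-A}/2\le w/w_u\le2\cdot6^A$. Also

$$|i-k|\le6^Au\,|\ln(k/u)|\le6A\,6^Aw_u .$$

Hence $\pi_i\ge e^{-CA}/w_u$, and

$$W_T\ge\frac{e^{(c-C)A-1}}{24cL^2}\ge\frac{e^{c-C-1}}{24cL^2}\ge e^L .\qquad∎$$

## IV. ARBITRARY PROCEDURES: THE LOWER BOUND

For $n\ge1$, let $A_n$ be the event that some window $[a,b]$ containing $k$ satisfies

$$X_{a-1-s}(n)\ge c'\quad\text{and}\quad X_{b+1+s}(n)\ge c' .$$

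We show that a valid procedure rarely stops by time $n$ unless $A_n$ holds, and that our rule stops soon after it holds.

### A. No procedure stops early

**Lemma 5.** For every valid procedure and every $n\ge1$,

$$\Pr(\sigma\le n)\le\Pr(A_n)+6/L .$$

**Proof.** If the procedure stops before time $n$, continue drawing samples up to time $n$. Let $E_j$ be the event that $\sigma\le n$ and the estimate is inaccurate for $j$. Changing measure at time $n$ gives

$$\Pr\nolimits_k(E_j,\ X_j(n)<c')\le e^{c'}\Pr\nolimits_j(E_j)\le L^{-3}.$$

Let $B$ count the positive $j$ within $2w$ of $k$ for which $E_j$ holds and $X_j(n)<c'$. Then $EB\le5w/L^3$. So with probability at least $1-5/L$ we have $B<w/L^2$, and hence $B\le s$.

Suppose that $\sigma\le n$, that $B\le s$, and that the estimate is accurate for $k$. Let $[a,b]$ be the window of sizes for which it is accurate. One of the $s+1$ integers $b+1,\dots,b+1+s$ has $X_j\ge c'$. So does one of $a-1-s,\dots,a-1$, since nonpositive integers have $X_j=\infty$. By (M), $A_n$ holds. The excluded events have total probability at most $5/L+\delta\le6/L$. ∎

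### B. The likelihood rule stops soon afterwards

**Lemma 6.** There is an absolute constant $K$ such that, with $\varepsilon_L=K\ln L/L$, for every $n\ge1$,

$$\Pr\big(A_n,\ T>n+\lceil\varepsilon_Ln\rceil\big)\le C/L .$$

**Proof.** Put $n'=\lceil\varepsilon_Ln\rceil$. Let $S$ be the event $nH(M_n,w)\ge\kappa_2L^2$, where $\kappa_2$ is a small constant fixed below. By (5),

$$\Pr(S,\ T>n+n')\le2\exp\big(c/2-\kappa\kappa_2KL\ln L/64\big)\le1/L .$$

Atypical samples contribute at most $C/L$. So assume that the sample is typical, that $S$ fails, and that $[a,b]$ witnesses $A_n$.

We construct a window containing $[k-s,k+s]$ whose flanks both have $X_j(n)\ge c'-1$. The interval $I=[a-s,b+s]$ has these properties, except that it may not be a window.

If $s=0$, then $I$ is a window. If both flanks of $I$ are within $w/8$ of $k$, then $I$ lies in the central window, and is again a window.

Otherwise $w\ge L^2$, and $I$ has a near flank $j$ at a distance $d$ with $w/8<d\le2w$. If $j$ is the left flank, replace $I$ by $[a+s,b+s]$. If it is the right flank, replace $I$ by $[a-s,b-3s]$. Both intervals are windows, because $1\le\rho\le3$.

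The flank has moved by at most $4s\le32d/L^2$, so the new window still contains $[k-s,k+s]$. Since $S$ fails,

$$G=nH(m,d)<4\kappa_2L^2\le4\kappa_2w<d/768$$

for small $\kappa_2$. By part 2 of Lemma 3, the move changes $X$ by at most

$$C(4\kappa_2L^2+\kappa_1L)\cdot32/L^2\le1$$

for small $\kappa_2$ and large $L$. This completes the construction.

The window depends only on the first $n$ samples. Let $j$ be one of its flanks. If $X_j(n)=\infty$, it remains so. Otherwise $j$ is near, and (6) gives $nH(m,|j-k|)\ge\kappa_1L$. By (4), the conditional probability that $X_j(n+n')<c$ is at most

$$\exp\Big(\frac{c-c'+1}2-\kappa\kappa_1K\ln L\Big)\le\frac1L$$

for large $K$, as $c-c'=7\ln L$. If both flanks have $X_j(n+n')\ge c$, the stopping condition holds with $u=k$. ∎

To pass to expectations we need a tail bound.

**Lemma 7.** If $\Pr(A_n)\ge1/4$, then $n\ge L/5$, and $\Pr(T>2qn)\le3(4/5)^q$ for all integers $q\ge C$.

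**Proof.** On $A_n$, the integer $j=b+1+s$ satisfies $L/2\le X_j\le n\ln8$. This proves the first claim.

With probability at least $1/5$, the event $A_n$ holds and the sample is typical. Since $j-k\le2w$, (6) then gives $H(M_n,w)\ge\eta:=\kappa_1L/(4n)$.

Split $qn$ samples into $q$ independent blocks. As $M_{qn}$ is at least the number of distinct symbols in any block, $\Pr(H(M_{qn},w)<\eta)\le(4/5)^q$. Applying (5) to the next $qn$ samples,

$$\Pr(T>2qn)\le(4/5)^q+2\exp\big(c/2-\kappa\kappa_1qL/256\big)\le3(4/5)^q$$

for $q\ge C$. ∎

**Theorem 8.** There are absolute constants $\delta_0,C,K$ such that the following holds for $0\le\alpha\le1/2$ and $0<\delta\le\delta_0$. The likelihood rule is valid. For every valid procedure, every $k\ge1$ and every $n\ge1$,

$$\Pr\nolimits_k\big(T>n+\lceil Kn\ln L/L\rceil\big)\le\Pr\nolimits_k(\sigma>n)+C/L .\tag{7}$$

Moreover, for every $k\ge1$,

$$\mathrm{OPT}_k\le E_kT\le\Big(1+C\frac{\ln L}L\Big)\mathrm{OPT}_k .$$

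**Proof.** Validity is Lemma 4, and (7) combines Lemmas 5 and 6.

Take a valid procedure with $\mu=E\sigma<\infty$, and let $n_0=\lfloor2\mu\rfloor+1$. Then $\Pr(\sigma\le n_0)\ge1/2$, so Lemma 5 gives $\Pr(A_{n_0})\ge1/4$. By Lemma 7, $n_0\ge L/5$. Hence $\mu\ge L/11$ and $n_0\le3\mu$.

Put $x_0=2n_0\lceil5\ln L\rceil$. Lemma 7 also gives

$$\int_{x_0}^\infty\Pr(T>x)\,dx\le C\mu/L .$$

For $2+\varepsilon_L\le x\le x_0$, apply (7) with $n=\lfloor(x-1)/(1+\varepsilon_L)\rfloor$ and integrate over $x$. We obtain

$$ET\le2+\varepsilon_L+(1+\varepsilon_L)\mu+\frac{Cx_0}L+\frac{C\mu}L\le\Big(1+C\frac{\ln L}L\Big)\mu .\qquad∎$$

## V. THE OPTIMAL SAMPLE SIZE: FROM BIRTHDAYS TO COUPONS

We now evaluate the optimum. Recall $n^*$ from (1). The value $\alpha=0$ is allowed.

**Theorem 9.** As $\alpha\to0$ and $\delta\to0$, at any relative rate,

$$\sup_{k\ge1}\big|\mathrm{OPT}_k/n^*-1\big|\to0 .$$

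**Proof.** Take any sequence $(k,\alpha,\delta)$ with $\alpha,\delta\to0$, and any sequence of times $n$. If $\Pr(A_n)\to0$, Lemma 5 gives $\mathrm{OPT}_k\ge(1-o(1))n$. If $\Pr(A_n)\to1$, Lemma 6 shows that $T\le(1+o(1))n$ with probability tending to one. Lemma 7 then makes $T/n$ uniformly integrable, so $\mathrm{OPT}_k\le(1+o(1))n$.

Fix $0<\varepsilon<1$. It suffices to find $n\ge(1-\varepsilon-o(1))n^*$ with $\Pr(A_n)\to0$, and $n\le(1+\varepsilon+o(1))n^*$ with $\Pr(A_n)\to1$.

We use $EU=k(1-1/k)^n$. The indicators of the symbols seen are negatively correlated, so $\operatorname{var}U\le\min(EU,EM_n)$. Put $y=8kL/w^2$. After passing to a subsequence, one of three cases holds. The symbols $o_P$ and $O_P$ denote orders in probability.

*Case 1: $y$ is bounded.* Then $w\to\infty$, $w/k\to0$ and $L/k\to0$. Let $t^*=\psi^{-1}(y)$, which is of order $\sqrt y$. The second term of $n^*$ is asymptotic to $k\sqrt{yL/(8k)}=o(kt^*)$, so $n^*\sim kt^*\to\infty$.

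Take $t=(1\pm\varepsilon)t^*$ and $n=\lceil kt\rceil$. In probability, $M_n\sim k(1-e^{-t})$, and hence

$$V\sim k\int_0^{1-e^{-t}}\frac{z\,dz}{(1-z)^2}=k\psi(t).$$

Thus $Vw^2/k^2\sim8L\psi(t)/y$, which is of order $L$. Lemma 1, valid for every $\lambda\ge1$, gives $Zw/k=O_P(\sqrt L)$.

Within $2w$ of $k$, the second derivative in (2) is $(1+o_P(1))V$, because $w=o_P(U)$. So, uniformly for $d\le2w$,

$$X_{k\pm d}=4L\,\frac{\psi(t)}y\Big(\frac dw\Big)^2+o_P(L).$$

For any window containing $k$, one of $a-1-s$ and $b+1+s$ is within $(\frac12+o(1))w$ of $k$. For the window $k\pm\lfloor(\rho-1)k/(1+\rho)\rfloor$, both are at distance $(\frac12+o(1))w$. Convexity of $\psi$ gives $\psi(t)/y\le1-\varepsilon$ for the minus sign and $\psi(t)/y\ge1+\varepsilon$ for the plus sign. Hence $\Pr(A_n)$ tends to $0$ and to $1$, respectively.

*Case 2: $y\to\infty$ and $L=O(w)$.* Again $w\to\infty$ and $w/k\to0$. Now $n^*\sim k\ln y$. Put $u_0=k/y=w^2/(8L)$, so that $w=O(u_0)$.

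At $n=\lfloor(1-\varepsilon)k\ln y\rfloor$, we eventually have $EU\ge u_0y^{\varepsilon/2}$. So $U/u_0\to\infty$ in probability, and (3) gives $Vw^2/k^2=o_P(L)$. The second derivative in (2) is at most $V$ for $x\ge k$. With Lemma 1, this yields $X_{k+2w}\le o_P(L)$. By (M), $\Pr(A_n)\to0$.

At $n=\lceil k\ln y\rceil$, we have $EU\le u_0$. With probability tending to one, $U\le u_0\sqrt{\ln y}=o(k)$, and therefore

$$H(M_n,w)=\Omega\Big(\frac L{k\sqrt{\ln y}}\Big).$$

Apply (5) with $n'=\lceil\varepsilon k\ln y\rceil$. Since $n'\eta=\Omega(L\sqrt{\ln y})$, the bound tends to zero. By (M), $\Pr(A_{n+n'})\to1$.

*Case 3: $L/w\to\infty$.* Eventually $w\le k$, so $y\to\infty$. Put $\Delta=\ln(1+w/k)\le w/k$. We have $\psi^{-1}(y)=\ln(k/w)+\ln(8L/w)+o(1)$, and so

$$n^*\sim k\ln(k/w)+L/\Delta .$$

Take $n=\lceil k\ln(k/w)+(1\pm\varepsilon)L/\Delta\rceil$. Then $EU\le we^{-(1-\varepsilon)L/w}$, so $U=o_P(w)$. For $d\sim w$,

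$$X_{k+d}=n\ln\Big(1+\frac dk\Big)-\ln\binom{k+d}d+\ln\binom{U+d}d .$$

The last term is at most $U+d=O_P(w)$. Both $\ln\binom{k+d}d$ and $k\ln(k/w)\ln(1+d/k)$ equal $d\ln(k/w)+O(w)$. Since $w=o(L)$,

$$X_{k+d}=(1\pm\varepsilon)L+o_P(L).$$

For the minus sign, take $d=w+s$, the largest possible value of $b+1+s-k$. By (M), $\Pr(A_n)\to0$.

For the plus sign, use the window $[M_n,\lfloor\rho M_n\rfloor]$. Its right end is at least $k+w-1-3U$, so it contains $k$ with probability tending to one. To its left, $X_j=\infty$. On its right, $b+1+s-k=(1+o_P(1))w$. Hence $\Pr(A_n)\to1$. ∎

Finally, we return to the repetition approach. Let $\varphi(t)=t-1+e^{-t}$, and note that $\varphi(t)<\psi(t)$ for $t>0$.

**Corollary 10.** Let $\alpha>0$ and $\alpha,\delta\to0$. Suppose that stopping at $N_r$, with $r=r(\alpha,\delta)$ and any estimator, is valid. Then $r\ge(2-o(1))L/\alpha^2$. If moreover $2L/(\alpha^2k)\to y\in(0,\infty)$, then

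$$\liminf\frac{E_kN_r}{\mathrm{OPT}_k}\ge\frac{\varphi^{-1}(y)}{\psi^{-1}(y)}>1 .$$

If $2L/(\alpha^2k)\to\infty$, then $E_kN_r/\mathrm{OPT}_k\to\infty$.

**Proof.** Sample $i+1$ is a repetition with conditional probability $M_i/k$, and $M_i\ge i-r+1$ for $i<N_r$. By optional stopping,

$$kr=E\sum_{i<N_r}M_i\ge\tfrac12E(N_r-r)^2,$$

so $EN_r\le r+\sqrt{2kr}$. As $k\to\infty$ with $\alpha$ and $\delta$ fixed, $n^*\sim4\sqrt{kL}/(\rho-1)$. The uniformity in Theorem 9 therefore forces $r\ge(2-o(1))L/\alpha^2$.

For finite $y$, we have $n^*\sim k\psi^{-1}(y)$ and $r\ge(y-o(1))k$. Also $R_{\lfloor tk\rfloor}/k\to\varphi(t)$ in probability. So for every $t<\varphi^{-1}(y)$, we have $N_r>tk$ with probability tending to one.

In the last case, $w>2\alpha k$ gives

$$n^*\le k\,\psi^{-1}\Big(\frac{2L}{\alpha^2k}\Big)+\frac L{\ln(1+2\alpha)}=o(L/\alpha^2),$$

while $N_r\ge r$. ∎

At $y=1$, the ratio in Corollary 10 is $1.841\ldots/1.146\ldots>1.6$.
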